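\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Moderate deviations and the critical number of parameters]
{Moderate deviations for drift estimation in geometrically ergodic diffusions: the critical number of parameters}
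\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum likelihood estimator of $p$ parameters entering linearly in the drift of a geometrically ergodic diffusion. When the Fisher information is bounded near the true parameter and $p\leq 5$, we prove that the estimator satisfies the Gaussian moderate deviation principle at every speed. No exponential moment is required. For every $p\geq 6$ this statement is false, and the estimator may fail to be Bahadur efficient. More generally, when the observed information has moments of order $q$, the critical number of parameters is $4q+1$ for the estimator and $2q+1$ for the likelihood ratio statistic. We compute the exact worst-case exponents beyond these thresholds, and we show that a truncated estimator is efficient for every $p$.
\end{abstract}
\maketitle

\section{Introduction}

The calibration of a stochastic volatility model requires the estimation of several drift parameters from a single trajectory. The standard example is the Heston process \cite{Heston}, which is the case $r=1/2$ of the system
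\begin{equation}\label{SV}
\left\lbrace
\begin{array}{l}
\dd X_t=(a+bX_t)\,\dd t+2X_t^{r}\,\dd B_t,\\[2pt]
\dd Y_t=(c+dX_t)\,\dd t+2\sqrt{X_t}\,\big(\rho\,\dd B_t+\sqrt{1-\rho^2}\,\dd B'_t\big).
\end{array}\right.
\end{equation}
Here $(B,B')$ is a planar Brownian motion, $|\rho|<1$ and $X_0=x_0>0$. For $r=1/2$, $a>2$ and $b<0$, the variance $X$ is geometrically ergodic and the maximum likelihood estimator (MLE) of $(a,b,c,d)$ is asymptotically normal \cite{BP}. Du Roy de Chaumaray \cite{dRdC} proved that it also satisfies a moderate deviation principle (MDP), the four parameters being estimated simultaneously. Her proof uses the explicit law of $X$. We ask whether the result is in fact a consequence of geometric ergodicity and of the finiteness of the Fisher information. The answer depends on the number of parameters.

We consider the general model
\begin{equation}\label{model}
\dd\begin{pmatrix}X_t\\ Y_t\end{pmatrix}
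=b_0(X_t)\,\dd t+\sigma(X_t)\big(f(X_t)^{\intercal}\theta\,\dd t+\dd W_t\big),
\end{equation}
where $W$ is a standard multidimensional Brownian motion and $\theta$ belongs to an open set $\Theta\subset\dR^p$. The process $X$ lives in a connected open subset $E$ of the product of a Euclidean space and a flat torus. The component $Y$ lives in a Euclidean space. The torus and $Y$ may be absent. The known functions $b_0$, $\sigma$ and $f$ are locally Lipschitz, the matrix $\sigma(x)$ is invertible, and the matrix $f(x)$ has $p$ rows. We suppose that, for any parameter and any starting point, $X$ remains in $E$ at all times. The initial law $\nu$ of $X$ does not depend on $\theta$. We write $\dP_\theta$ for the law of the solution, and $\dP_{\theta,x}$ when $X_0=x$. Let
\begin{equation*}
M_T=\int_0^Tf(X_t)\,\dd W_t,\qquad
\langle M\rangle_T=\int_0^Tf(X_t)f(X_t)^{\intercal}\,\dd t .
\end{equation*}
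If the trajectory is observed over $[0,T]$, the MLE and the log-likelihood ratio statistic are
\begin{equation}\label{Est}
\wh\theta_T=\theta+\langle M\rangle_T^{-1}M_T,\qquad
\Lambda_T=\frac12\,M_T^{\intercal}\langle M\rangle_T^{-1}M_T .
\end{equation}
They may be given any value when $\langle M\rangle_T$ is singular.

For the variance equation of the Heston process, large and moderate deviations for a single unknown parameter are due to Zani \cite{Z} and to Gao and Jiang \cite{GJ}, and large deviations for the pair $(a,b)$ are obtained in \cite{dRdC1}. The general tool in this area is the MDP for martingales of Puhalskii \cite{Pu} and Dembo \cite{De}, developed for ergodic diffusions by Guillin and Liptser \cite{GL}. Like the argument of \cite{dRdC}, it requires $T^{-1}\langle M\rangle_T$ to converge superexponentially fast at the speed of the MDP. This is much stronger than the finiteness of the Fisher information, and it fails for \eqref{SV} when $r=1$. Sufficient conditions and lower bounds for efficiency at this scale, mostly for independent observations, can be found in \cite{Ba,Sh,Er1,Er2}.

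The MLE is a self-normalized martingale, and Shao \cite{Shao} showed that self-normalization removes exponential moment conditions for independent sums. For vector martingales, however, the self-normalized inequalities contain the term $\log\det\langle M\rangle_T$, see \cite{LW,PKL}. An example of Lai and Wei \cite{LW} shows that a term of this kind is unavoidable for general adaptive designs; see \cite{KD,CQRZ} for recent lower bounds. To our knowledge, its effect on an ergodic Markov model has not been determined.

We use the following terminology, see \cite{DeZ}. A speed is a positive function $T\mapsto\lambda_T$ such that, as $T$ goes to infinity,
\begin{equation}\label{speed}
\lambda_T\to+\infty\qquad\text{and}\qquad \lambda_T/T\to0 .
\end{equation}
A family $(Z_T)$ satisfies the upper bound with speed $\lambda_T$ and rate function $I$ if, for every closed set $F$,
$$\limsup_{T\to+\infty}\lambda_T^{-1}\log\dP(Z_T\in F)\leq-\inf_F I.$$
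It satisfies the lower bound if, for every open set $G$,
$$\liminf_{T\to+\infty}\lambda_T^{-1}\log\dP(Z_T\in G)\geq-\inf_G I.$$
When both hold, it satisfies the large deviation principle (LDP). An MDP for $\wh\theta_T$ is an LDP for $\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)$.

We prove that geometric ergodicity and bounded Fisher information imply the Gaussian MDP for up to five parameters, and that they do not for six or more. We also find the exact threshold and the exact worst-case exponent under each polynomial moment condition. Section 2 states these results. Section 3 establishes the deviation bounds and Section 4 their optimality. Section 5 deals with a truncated estimator and with the models \eqref{SV}. Three lemmas are proved in the appendices.

\section{Main results}

We denote by $|\cdot|$ the Euclidean norm of a vector or a matrix, and by $\|\cdot\|$ the operator norm. We fix the true parameter $\theta$, a neighbourhood $\cO\subset\Theta$ of $\theta$ and a real number $q\geq1$. Our assumptions are the following.

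\smallskip
\noindent\textbf{(H1)} There are a measurable function $V:E\to[1,+\infty)$ with $\nu(V)<\infty$ and constants $C_0,c_0>0$ with the following property. For each $\vartheta\in\cO$, the process $X$ has an invariant probability $\pi_\vartheta$ with $\pi_\vartheta(V)\leq C_0$ and, for all $x\in E$, $t\geq0$ and $|g|\leq V$,
$$\big|\dE_{\vartheta,x}[g(X_t)]-\pi_\vartheta(g)\big|\leq C_0e^{-c_0t}V(x).$$

\noindent\textbf{(H2)} The matrix $\Gamma=\pi_\theta(ff^{\intercal})$ is finite and invertible.

\smallskip
\noindent\textbf{(H3)} With $J_j=\int_j^{j+1}|f(X_t)|^2\,\dd t$, one has
$$\sup_{\vartheta\in\cO}\ \sup_{n\geq1}\ \frac1n\sum_{j=0}^{n-1}\dE_\vartheta\big[J_j^q\big]<\infty .$$

Assumption (H1) is geometric ergodicity, locally uniformly in the parameter. For $q=1$, (H3) says exactly that the Fisher information per unit time, $T^{-1}\dE_\vartheta[\langle M\rangle_T]$, is bounded for $T\geq1$ and $\vartheta\in\cO$. We put $|v|_\Gamma^2=v^{\intercal}\Gamma v$, $I(v)=|v|_\Gamma^2/2$ and
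\begin{equation}\label{const}
\gamma=\min\Big(1,\frac{2q}{p-1}\Big),\qquad
\kappa=\begin{cases}1&\text{if }\gamma\geq1/2,\\ 4\gamma(1-\gamma)&\text{if }\gamma<1/2,\end{cases}
\end{equation}
with $\gamma=1$ when $p=1$.

\begin{thm}\label{TMLE}
Assume (H1), (H2) and (H3). For every speed $\lambda_T$, the family $\big(\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)\big)$ satisfies the lower bound with rate function $I$ and the upper bound with rate function $\kappa I$. In particular, if
$$p\leq4q+1,$$
it satisfies the LDP with speed $\lambda_T$ and good rate function $I$.
\end{thm}

\begin{thm}\label{TLR}
Assume (H1), (H2) and (H3). For every speed $\lambda_T$ and every $h>0$,
$$-h\leq\liminf_{T\to+\infty}\frac{\log\dP_\theta(\Lambda_T\geq h\lambda_T)}{\lambda_T}
\leq\limsup_{T\to+\infty}\frac{\log\dP_\theta(\Lambda_T\geq h\lambda_T)}{\lambda_T}\leq-\gamma h .$$
In particular, if $p\leq2q+1$, the chi-square approximation of $2\Lambda_T$ gives the correct exponent.
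\end{thm}

Neither $\kappa$ nor $\gamma$ can be improved, for any value of $(p,q)$. Call a model \eqref{model} \emph{$q$-regular} if it has all the following properties: its coefficients are $C^\infty$; $X$ is stationary under $\dP_0$; (H1), (H2) and (H3) hold with $\theta=0$ and $\cO=\Theta=\dR^p$; $\sup_{\vartheta,t}\dE_\vartheta[|f(X_t)|^{2q}]$ is finite; and $\vartheta\mapsto\pi_\vartheta(ff^{\intercal})$ is continuous.

\begin{thm}\label{Tsharp}
Let $q\geq1$ and $\delta_0>0$. Let $\cS$ be a countable set of positive functions $T\mapsto\lambda_T$ such that $\lambda_T/\log T\to+\infty$.
\begin{enumerate}
\item If $p>4q+1$, there is a $q$-regular model in which, for all $\lambda\in\cS$,
$$\limsup_{T\to+\infty}\frac1{\lambda_T}\log\dP_0\Big(\sqrt{T/\lambda_T}\;|\wh\theta_T|_\Gamma\geq1\Big)\geq-\frac\kappa2-\delta_0 .$$
\item If $p>2q+1$, there is a $q$-regular model in which, for all $\lambda\in\cS$,
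$$\limsup_{T\to+\infty}\frac1{\lambda_T}\log\dP_0\big(\Lambda_T\geq\lambda_T\big)\geq-\gamma-\delta_0 .$$
\end{enumerate}
\end{thm}

\begin{rem}
For $q=1$ and $p\geq5$, the worst-case efficiency of the MLE is therefore $\kappa=8(p-3)/(p-1)^2$. It equals $1$ for five parameters and $24/25$ for six, and it tends to zero as $p$ grows. If (H3) holds for all $q$, there is no restriction on $p$.
\end{rem}

The loss can be avoided by changing the estimator. Let $E_K=\{x\in E:|f(x)|\leq K\}$, $f^K=f\ind_{E_K}$ and $K_T=T^{1/12}$, and define
\begin{equation*}
\wt\theta_T=\Big(\int_0^Tf^{K_T}(X_t)f^{K_T}(X_t)^{\intercal}\,\dd t\Big)^{-1}\int_0^Tf^{K_T}(X_t)\big(f(X_t)^{\intercal}\theta\,\dd t+\dd W_t\big).
\end{equation*}
This is a statistic, because the last differential can be read from \eqref{model}.

\begin{thm}\label{Ttrunc}
Assume (H1) and (H2). For every $p$ and every speed $\lambda_T$, the family $\big(\sqrt{T/\lambda_T}\,(\wt\theta_T-\theta)\big)$ satisfies the LDP with good rate function $I$.
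\end{thm}

\begin{rem}
These theorems also settle the question of Bahadur efficiency \cite{Ba}. For an estimator $\theta^*_T$, let
$$e(\theta^*)=\liminf_{\eps\to0}\liminf_{T\to+\infty}\frac{-2}{\eps^2T}\log\dP_\theta\big(|\theta_T^*-\theta|_\Gamma\geq\eps\big).$$
If $\vartheta\mapsto\pi_\vartheta(ff^{\intercal})$ is continuous, Bahadur's change of measure gives $e(\theta^*)\leq1$ for every consistent estimator. As the speed is arbitrary in Theorems \ref{TMLE} and \ref{Ttrunc}, a diagonal argument yields $e(\wh\theta)\geq\kappa$ and $e(\wt\theta)=1$. Theorem \ref{Tsharp}, applied to the functions $\lambda_T=\eps^2T$ with $\eps$ rational, provides models where $e(\wh\theta)\leq\kappa+2\delta_0$.
\end{rem}

Our last result extends the main theorem of \cite{dRdC} to models with no explicit transition law.

\begin{cor}\label{CSV}
In \eqref{SV}, let $1/2\leq r\leq1$, $b<0$ and $a>0$, with $a>2$ if $r=1/2$. The MLE of $(a,b,c,d)$ satisfies the MDP at every speed, with rate function
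\begin{equation*}
I(v)=\frac{\pi_\theta\big(\phi_1^2-2\rho\,\phi_1\phi_2+\phi_2^2\big)}{8(1-\rho^2)},\qquad
\phi_1(x)=\frac{v_1+v_2x}{x^r},\quad\phi_2(x)=\frac{v_3+v_4x}{\sqrt x}.
\end{equation*}
\end{cor}

\begin{rem}
For $r=1/2$ this is Theorem 2.2 of \cite{dRdC}, once the cross term $J$ of the preprint is divided by $4$. The case $r=1$ is the GARCH diffusion \cite{Ne}. There $X_t\geq x_0\exp((b-2)t+2B_t)$, so that $\dP_\theta(\tr\langle M\rangle_T\geq T^2)\geq\exp(-C\log^2T)$. The superexponential convergence of the bracket thus fails as soon as $\lambda_T\geq\log^2T$.
\end{rem}

Theorems \ref{TMLE} and \ref{TLR} are proved in Section 3, Theorem \ref{Tsharp} in Section 4, and the last two results in Section 5.

\section{MDP for the MLE and the likelihood ratio}

We write $\dP=\dP_\theta$, $\lambda=\lambda_T$ and $\eps=\sqrt{\lambda/T}$. The letters $C$ and $c$ stand for positive constants which do not depend on $T$. A family of events $\Omega_T$ is \emph{negligible} if $\lambda^{-1}\log\dP(\Omega_T)\to-\infty$. Replacing $f$ by $\Gamma^{-1/2}f$ and $\theta$ by $\Gamma^{1/2}\theta$, we assume that $\Gamma=\Id$. The sets $E_K$ are left unchanged, so that $|f^K|\leq CK$. Let
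\begin{equation*}
m_T=\frac{M_T}{\sqrt{\lambda T}},\qquad A_T=\frac{\langle M\rangle_T}{T},\qquad
\ell_T(v)=v\cdot m_T-\frac12v^{\intercal}A_Tv .
\end{equation*}
Then $\lambda\ell_T(v)$ is the log-likelihood ratio of $\theta+\eps v$ against $\theta$. The function $\ell_T$ reaches its maximum $\Lambda_T/\lambda$ at
$$z_T=A_T^{-1}m_T=\sqrt{T/\lambda}\;(\wh\theta_T-\theta).$$
We define $M^K,m^K_T,A^K_T,\ell^K_T$ in the same way from $f^K$, and $\bar m_T^K,\bar A_T^K,\bar\ell^K_T$ from $f-f^K$. These two functions are never both nonzero at the same point. Hence $\ell_T=\ell_T^K+\bar\ell_T^K$ and, since exponential local martingales are supermartingales,
\begin{equation}\label{super}
\dE\big[\exp\big(\lambda\ell_T^K(u)+\lambda\bar\ell_T^K(v)\big)\big]\leq1\qquad(u,v\in\dR^p).
\end{equation}
Take for one of $u,v$ a basis vector or its opposite, and for the other one zero. Markov's inequality shows that, outside an event of probability at most $4p\,e^{-\lambda^2}$,
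\begin{equation}\label{mbound}
|m_T^K|\leq p\lambda+\tr A_T^K\qquad\text{and}\qquad|\bar m_T^K|\leq p\lambda+\tr\bar A_T^K .
\end{equation}

The bounded part $\ell_T^K$ behaves like a Gaussian log-likelihood. The main task is to bound the maximum of the remainder $\bar\ell_T^K$ jointly with a deviation of $m_T^K$. We begin with two consequences of geometric ergodicity, proved in Appendices C and A respectively.

\begin{lem}\label{Lconc}
Under (H1), there are $C,c>0$ such that, for all $|g|\leq1$, $0<\delta\leq1$ and $T>0$,
$$\dP\Big(\Big|\frac1T\int_0^Tg(X_t)\,\dd t-\pi_\theta(g)\Big|>\delta\Big)\leq C\exp(-c\delta^3T).$$
\end{lem}

It follows that, for $0<\delta<1/2$ and $K$ large enough, we have outside a negligible event
\begin{equation}\label{AK}
(1-\delta)\,\Id\leq A_T^K\leq(1+\delta)\,\Id .
\end{equation}
The right-hand inequality holds in this sense for every $K$. As $A_T\geq A_T^K$, the event where $A_T$ is singular is negligible.

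\begin{lem}\label{Ltilt}
Assume (H1) and (H3), and let $N_T=\max(1,\tr A_T)$. For all $K,R>0$ and $s\geq0$,
$$\limsup_{T\to+\infty}\frac1\lambda\log\sup_{|u|,|v|\leq R}\dE\Big[\exp\big(\lambda\ell_T^K(u)+\lambda\bar\ell_T^K(v)\big)\ind_{\{N_T\geq e^{s\lambda}\}}\Big]\leq-qs .$$
\end{lem}

The next lemma is deterministic. By concavity, only directions need a fine discretization. This is why $p-1$, and not $p$, appears in \eqref{const}.

\begin{lem}\label{Lnet}
Let $R>0$ and $0<\delta<1$. For every $B\geq2$, the ball $\{|v|\leq R\}$ contains a set $\cN$ of at most $C(p,R,\delta)\,B^{(p-1)/2}\log B$ points with the following property. If $\ell(v)=v\cdot m-\frac12v^{\intercal}Av$ with $|m|\leq B$ and $0\leq A\leq B\,\Id$, then
$$\max_{v\in\cN}\ell(v)\geq(1-\delta)\max_{|v|\leq R}\ell(v)-\delta .$$
\end{lem}

\begin{proof}
Let $\cN$ consist of $0$ and of the points $\varrho\omega$, where $\varrho$ ranges over the numbers $R(1-\delta)^j$, $j\geq0$, that exceed $(1-\delta)\delta/B$, and $\omega$ ranges over a minimal net of the unit sphere with mesh $(\delta/(B(R+R^2)))^{1/2}$. It has the announced size.

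Let $v_0$ maximize $\ell$ on the ball, so that $\ell(v_0)\geq0$. If $|v_0|\leq\delta/B$, then $\ell(v_0)\leq\delta$ and the point $0$ is suitable. Otherwise, one of our radii equals $\varrho=t|v_0|$ with $1-\delta\leq t\leq1$, and $\ell(tv_0)\geq(1-\delta)\ell(v_0)$ by concavity. Let $\varrho\omega_*$ maximize $\ell$ on the sphere of radius $\varrho$. The gradient of $\ell$ at this point is parallel to $\omega_*$ and has norm at most $B(1+R)$. For any unit vector $\omega$ we have $\omega_*\cdot(\omega-\omega_*)=-|\omega-\omega_*|^2/2$. Therefore
$$\ell(\varrho\omega)\geq\ell(\varrho\omega_*)-B(R+R^2)\,|\omega-\omega_*|^2,$$
and it remains to take for $\omega$ the point of the net closest to $\omega_*$.
\end{proof}

\begin{lem}\label{Lkey}
Assume (H1), (H2) and (H3). Let $K,R>0$ and $H_T=\max_{|v|\leq R}\bar\ell_T^K(v)$. For all $y>0$,
$$\limsup_{T\to+\infty}\frac1\lambda\log\dP\Big(\frac12|m_T^K|^2+\gamma H_T\geq y\Big)\leq-y .$$
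\end{lem}

\begin{proof}
As $H_T\geq0$, for any integer $n$ the event is covered by the events $\{|m_T^K|^2/2\geq jy/n,\ \gamma H_T\geq(n-1-j)y/n\}$, $0\leq j<n$. It is thus enough to show that, for all $\xi,h\geq0$,
\begin{equation}\label{joint}
\limsup_{T\to+\infty}\frac1\lambda\log\dP\big(|m_T^K|\geq\xi,\ H_T\geq h\big)\leq-\frac{\xi^2}2-\gamma h .
\end{equation}
Fix a small $\delta>0$. We discard the negligible events where \eqref{mbound} or the right-hand inequality of \eqref{AK} fails. We also discard $\{N_T\geq e^{\lambda/\delta}\}$, whose probability is at most $\exp(-q\lambda/\delta+o(\lambda))$ by Lemma \ref{Ltilt}.

Choose finitely many vectors $u$ of norm $\xi$ such that $|m|\geq\xi$ implies $u\cdot m\geq(1-\delta)\xi^2$ for one of them. What remains of the event in \eqref{joint} is covered by finitely many events of the form
$$\Omega_{u,s}=\Big\{\ell_T^K(u)\geq\frac{(1-3\delta)\xi^2}{2},\ \ H_T\geq h,\ \ e^{s\lambda}\leq N_T<e^{(s+\delta)\lambda},\ \ \eqref{mbound}\text{ holds}\Big\},$$
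where $s\in[0,1/\delta]$ is a multiple of $\delta$. Lemma \ref{Ltilt} with $v=0$ gives
\begin{equation}\label{first}
\dP(\Omega_{u,s})\leq\exp\Big(-\lambda\Big(\frac{(1-3\delta)\xi^2}{2}+qs+o(1)\Big)\Big).
\end{equation}

There is a second bound. On $\Omega_{u,s}$, for large $T$, both $|\bar m_T^K|$ and $\|\bar A_T^K\|$ are at most $B=e^{(s+2\delta)\lambda}$. Hence $\bar\ell_T^K(v)\geq(1-\delta)h-\delta$ for some $v$ in the deterministic set $\cN$ of Lemma \ref{Lnet}. We apply Lemma \ref{Ltilt} to each pair $(u,v)$ and sum over $v\in\cN$. This shows that \eqref{first} remains true when its right-hand side is multiplied by
$$\exp\Big(-\lambda\Big((1-\delta)h-\delta-\frac{p-1}2(s+2\delta)\Big)\Big).$$

Keeping the better of the two bounds, we obtain
$$\limsup_{T\to+\infty}\frac1\lambda\log\dP(\Omega_{u,s})\leq-\frac{\xi^2}2-qs-\Big(h-\frac{p-1}2s\Big)_++C\delta,$$
where $C$ depends only on $p$, $\xi$ and $h$. Since $\gamma\leq1$ and $q\geq\gamma(p-1)/2$, we have $qs+(h-(p-1)s/2)_+\geq\gamma h$ for all $s\geq0$. Letting $\delta$ go to zero proves \eqref{joint}.
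\end{proof}

The lower bounds come from the following lemma, proved in Appendix B. The choice $K\equiv+\infty$ corresponds to $(m_T,A_T)$.

\begin{lem}\label{Llow}
Assume (H1) and (H2). Let $K=K(T)\in(0,+\infty]$ tend to infinity with $T$. For all $u\in\dR^p$ and $\delta>0$,
$$\liminf_{T\to+\infty}\frac1\lambda\log\dP\big(\|A_T^K-\Id\|\leq\delta,\ |m_T^K-u|\leq\delta\big)\geq-\frac{|u|^2}2 .$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{TMLE}]
The lower bound follows from Lemma \ref{Llow}, as $(m,A)\mapsto A^{-1}m$ is continuous at $(u,\Id)$. Since $I$ is radial, the upper bound reduces to
\begin{equation}\label{radial}
\limsup_{T\to+\infty}\frac1\lambda\log\dP(|z_T|\geq x)\leq-\frac{\kappa x^2}2\qquad(x>0).
\end{equation}
Fix $0<\delta<1/2$ and $K$ as in \eqref{AK}, and take $R=2x$ in Lemma \ref{Lkey}. Suppose that \eqref{AK} holds and that $|z_T|\geq x$. Put $w=xz_T/|z_T|$. From $m_T=A_Tz_T$ we get
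\begin{equation}\label{slope}
w\cdot m_T\geq w^{\intercal}A_Tw .
\end{equation}
Moreover, $w\cdot\bar m_T^K-w^{\intercal}\bar A_T^Kw=\frac12\bar\ell_T^K(2w)\leq\frac12H_T$. Consequently,
$$x|m_T^K|+\frac12H_T\geq w^{\intercal}A_T^Kw\geq(1-\delta)x^2 .$$
With $\gamma'=\min(\gamma,1/2)$, this leads to
$$\frac12|m_T^K|^2+\gamma H_T\geq\frac12|m_T^K|^2-2\gamma'x|m_T^K|+2\gamma'(1-\delta)x^2\geq2\gamma'(1-\gamma'-\delta)x^2 .$$
We apply Lemma \ref{Lkey} and let $\delta$ go to zero. As $\kappa=4\gamma'(1-\gamma')$, we obtain \eqref{radial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TLR}]
We have $\Lambda_T/\lambda\geq\ell_T(u)$ for every $u$. The lower bound follows from Lemma \ref{Llow}, with $|u|^2/2$ slightly larger than $h$.

Suppose now that \eqref{AK} holds and that $\Lambda_T\geq h\lambda$. There is a point $w$ of the segment $[0,z_T]$ with $\ell_T(w)=h$. It satisfies \eqref{slope}, so that $h\geq\frac12w^{\intercal}A_Tw\geq|w|^2/4$. With $R=2\sqrt h$, we thus have
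$$h=\ell_T^K(w)+\bar\ell_T^K(w)\leq\frac{|m_T^K|^2}{2(1-\delta)}+H_T .$$
Hence $\frac12|m_T^K|^2+\gamma H_T\geq(1-\delta)\gamma h$, and Lemma \ref{Lkey} completes the proof.
\end{proof}

\section{Optimality of the thresholds}

In this section $p>2q+1$ and $k=p-1$, so that $\gamma=2q/k$. We no longer normalize $\Gamma$, and we write vectors of $\dR^p$ as $(\alpha,\beta)\in\dR^k\times\dR$.

A Brownian motion is a Brownian bridge towards its own endpoint. A likelihood that allows mean reversion towards an arbitrary point therefore detects a drift where there is none. This effect is a continuous-time relative of the example of \cite{LW}. We first quantify it. We then hide it in rare excursions of an ergodic process.

Fix $\mu,h>0$, $\xi\geq0$ and $0<\delta<1$. Let $\chi\geq0$ be a smooth function on $\dR$, vanishing outside $[0,1]$, with $\int\chi^2=1$ and $\bar\chi:=\int\chi\in[1-\delta,1]$. For $L>0$, put
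$$g_L(t)=\sqrt{2\mu L/k}\;\chi(t)\,e^{Lt}.$$

\begin{lem}\label{Lbridge}
Let $B$ be a $k$-dimensional Brownian motion, $S_t=S_0+\int_0^te^{-Ls}\,\dd B_s$ and $\lambda=kL/h$. Consider the random quadratic polynomial
$$\ell^*(\alpha,\beta)=\frac1{\sqrt\lambda}\int_0^1g_L(t)(\alpha-\beta S_t)\cdot\dd B_t-\frac12\int_0^1g_L(t)^2|\alpha-\beta S_t|^2\,\dd t .$$
Let $\varrho_L=(\int g_L^2)^{-1/2}$, which tends to zero as $L\to+\infty$. The coefficients of the polynomial $(w,\beta)\mapsto\ell^*(\beta S_1+\varrho_Lw,\beta)$ do not depend on $S_0$, and they converge in probability to those of
$$\bar\chi\sqrt{2\mu h}\;\beta-\frac\mu2\beta^2-\frac12|w|^2 .$$
\end{lem}

\begin{proof}
Let $G_t=\int_0^tg_L(s)\,\dd B_s$. The coefficient of $w$ is $\varrho_LG_1/\sqrt\lambda$, and $\varrho_LG_1$ is a standard Gaussian vector. By It\^o's formula, $\sqrt\lambda$ times the coefficient of $\beta$ equals
$$S_1\cdot G_1-\int_0^1S_t\cdot\dd G_t=k\int_0^1g_L(t)e^{-Lt}\,\dd t+\int_0^1e^{-Lt}G_t\cdot\dd B_t .$$
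The first term on the right is $\bar\chi\sqrt{2\mu h\lambda}$. The second one is centered, with variance at most $\mu$.

The quadratic part is $-\frac12\int_0^1|\varrho_Lg_L(t)w+\beta D_t|^2\,\dd t$, where
$$D_t=g_L(t)(S_1-S_t)=\sqrt{2\mu L/k}\;\chi(t)\int_t^1e^{-L(s-t)}\,\dd B_s .$$
The $k$ coordinates of $D$ are independent centered Gaussian processes. Let $\mathcal K$ be their common covariance operator on $L^2[0,1]$. Its trace converges to $\mu/k$. Convolution with $e^{-Lt}\ind_{t\geq0}$ has norm at most $1/L$, so that $\|\mathcal K\|=O(1/L)$. Thus $\int_0^1|D_t|^2\dd t$ has mean tending to $\mu$ and variance $2k\tr\mathcal K^2=O(1/L)$. Finally, $\varrho_Lg_L$ is a unit vector of $L^2[0,1]$, so the cross coefficient $\int_0^1\varrho_Lg_L(t)D_t\,\dd t$ has second moment at most $k\|\mathcal K\|$.
\end{proof}

We now build the model. Let $\dT=\dR/4\mathbb Z$, on which each $g_L$ defines a smooth function. Let $\psi:\dT\to[-2,2]$ be smooth, with $\psi(\varphi)=\varphi$ on $[-1,1]$; on $\dT^k$ it acts coordinatewise. The process $X=(U,\Phi,S)$ lives in $\dR\times\dT\times\dT^k$ and $Y$ lives in $\dR^p$. For $\theta=(\alpha,\beta)$,
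\begin{equation}\label{ex}
\left\lbrace
\begin{array}{l}
\dd U_t=-\tanh(U_t)\,\dd t+\dd W^1_t,\\[2pt]
\dd\Phi_t=\dd t+\eta(U_t)\,\dd W^2_t,\\[2pt]
\dd S_t=e^{-L(U_t)\psi(\Phi_t)}\big(g(U_t,\Phi_t)(\alpha-\beta\psi(S_t))\,\dd t+\dd W^3_t\big),\\[2pt]
\dd Y_t=\theta\,\dd t+\dd W^4_t .
\end{array}\right.
\end{equation}
The component $U$ produces the rare excursions, and $\Phi$ serves as a clock. The invariant law of $U$ is $\varpi(\dd u)=\frac12\cosh^{-2}(u)\,\dd u$. We take for $\nu$ the product of $\varpi$ and of the uniform law on $\dT\times\dT^k$.

To define $g$, $L$ and $\eta$, list the elements of $\cS$ in a sequence $(\lambda^{(n)})_{n\geq1}$ where each one appears infinitely often. Given times $T_n$, put $u_0=0$ and
$$\lambda_n=\lambda^{(n)}_{T_n},\qquad L_n=h\lambda_n/k,\qquad u_n=(1+\delta)qL_n,$$
$$F(u)=5k\sum_{n\geq1}T_n\|g_{L_n}\|_\infty^2\,\ind_{\{|u-u_n|<2\}}.$$
We choose inductively $T_n\geq n+3$ so large that:
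\begin{enumerate}
\item[(i)] $u_n\geq u_{n-1}+10$;
\item[(ii)] the $n$-th term of $F$ contributes at most $2^{-n}\delta^q$ to $\varpi(F^q)$;
\item[(iii)] the stationary process $U$ visits $u_{n-1}+2$ before time $T_n$ with probability at least $1/2$.
\end{enumerate}
Condition (ii) can be met, because this contribution is at most $C(T_nL_n)^qe^{-2\delta qL_n}$ and $\lambda^{(n)}_T/\log T\to+\infty$. Thus $\varpi(F^q)\leq\delta^q$ and $\varpi(F)\leq\delta$.

Let $\zeta:\dR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and set
$$g(u,\varphi)=\sum_{n\geq1}\sqrt{T_n}\;\zeta(u-u_n)\,g_{L_n}(\varphi).$$
Finally, $L$ and $\eta>0$ are smooth functions such that $(L,\eta)=(0,1)$ on $[-4,4]$ and $(L,\eta)=(L_n,\eta_n)$ on $[u_n-4,u_n+4]$. The numbers $\eta_n>0$ are chosen in Lemma \ref{Lrare}.

To check (H1), we use the following form of Harris' theorem. It is Theorem 1.3 of \cite{HM} applied to the kernel at time $2$; the constants in that theorem depend only on those in its hypotheses.

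\begin{lem}[Harris' theorem]\label{Harris}
Let $V\geq1$ with $\nu(V)<\infty$. Suppose that $\dE_{\vartheta,x}[V(X_t)]\leq e^{-ct}V(x)+C$ for all $\vartheta\in\cO$, $x\in E$ and $t\geq0$. Suppose also that, for every $R$, the laws $\dP_{\vartheta,x}(X_2\in\cdot)$ with $\vartheta\in\cO$ and $V(x)\leq R$ dominate a common nonzero measure. Then (H1) holds.
\end{lem}

\begin{lem}\label{Lreg}
For any choice of the $\eta_n>0$, the model \eqref{ex} is $q$-regular and $\Gamma\geq\Id$.
\end{lem}

\begin{proof}
There is no explosion, since $U$ is autonomous and the tori are compact. When $\theta=0$, the variable $\Phi_t-\Phi_0$ is independent of $\Phi_0$ given $U$, and $S_t-S_0$ is independent of $S_0$ given $(U,\Phi)$. Hence $\nu$ is invariant. The equation for $Y$ gives $ff^{\intercal}\geq\Id$. Moreover,
\begin{equation}\label{env}
|f|^2=p+g^2\big(k+|\psi(S)|^2\big)\leq p+F(U),
\end{equation}
and $U_t$ has law $\varpi$ for every $t$ and every parameter. This proves (H2), the moment bound and, by Jensen's inequality, (H3).

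The generator maps $V=\cosh u$ to $-V/2+1/V$, which gives the first condition of Lemma \ref{Harris}. From a sublevel set of $V$, we have $|U_1|\leq1$ with probability bounded below. From $[-1,1]$, the process $U$ killed outside $[-2,2]$ has after one time unit a density bounded below on $[-1,1]$. As long as $|U|\leq2$, the pair $(\Phi,S)$ moves like a Brownian motion with constant drift on the torus, independent of $U$ and of the parameter. This gives the second condition, so (H1) holds with $\cO=\dR^p$.

By formula \eqref{girs} below and Scheff\'e's lemma, the law of $X_t$ is continuous in $\vartheta$ for the total variation distance. So is its uniform limit $\pi_\vartheta$. Since \eqref{env} provides uniform integrability, $\pi_\vartheta(ff^{\intercal})$ is continuous.
\end{proof}

\begin{lem}\label{Lrare}
Let $\wh\beta_T$ be the last coordinate of $\wh\theta_T$, and
$$\beta_*=\frac{\xi+\bar\chi\sqrt{2\mu h}}{1+\mu+9\delta},\qquad\Lambda_*=\frac{(\xi+\bar\chi\sqrt{2\mu h})^2}{2(1+\mu+9\delta)}.$$
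The $\eta_n>0$ can be chosen so that
$$\liminf_{n\to+\infty}\frac1{\lambda_n}\log\dP_0\Big(\sqrt{T_n/\lambda_n}\;\wh\beta_{T_n}>\beta_*,\ \Lambda_{T_n}>\lambda_n\Lambda_*\Big)\geq-\frac{\xi^2}2-(1+\delta)\gamma h .$$
\end{lem}

\begin{proof}
Define $\ell_{T_n}$ as in Section 3, with $\lambda=\lambda_n$, and write $\ell_{T_n}=\ell'+\ell''+\ell'''$. Here $\ell'$ and $\ell''$ are the contributions of the equation for $S$ over $[0,3]$ and over $[3,T_n]$, and
$$\ell'''(v)=\frac{v\cdot W^4_{T_n}}{\sqrt{\lambda_nT_n}}-\frac{|v|^2}2.$$
Let $e_p$ be the last basis vector. Let $\cQ_n$ be the compact set of polynomials $v\cdot m-\frac12v^{\intercal}Av$ with
$$|m-\xi e_p|\leq9/\sqrt{\lambda_n}\qquad\text{and}\qquad\Id\leq A\leq(1+8\delta)\,\Id .$$
Say that $\ell'$ is \emph{good} if, for every $\ell\in\cQ_n$, the maximum of $\ell'+\ell$ exceeds $\Lambda_*$ and the last coordinate of its maximizer exceeds $\beta_*$. Among concave quadratic polynomials, this is an open condition. It is enough to bound from below the probability that $\ell'$ is good and that $\ell''+\ell'''\in\cQ_n$.

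\smallskip
\emph{Step 1: the interval $[0,3]$.} Let $\Omega_n$ be the event where $|U_t-u_n|<1$ on $[0,2]$, $|U_t-u_n|<4$ on $[2,3]$, and $U_3<u_n-3$. The drift of $U$ is bounded, so $\dP_0(\Omega_n)\geq ce^{-2u_n}$. On $\Omega_n$ and for $t\leq3$,
\begin{equation}\label{local}
\Phi_t=\Phi_0+t+\eta_nW_t^2,\qquad S_t=S_0+\int_0^te^{-L_n\psi(\Phi_s)}\,\dd W_s^3 .
\end{equation}
We work conditionally on $\Omega_n$, and we first put $\eta_n=0$ in \eqref{local}. With probability $1/4$, we have $\Phi_0=-t_0$ for some $t_0\in(0,1)$. In this case $g(U_t,\Phi_t)=\sqrt{T_n}\,g_{L_n}(t-t_0)$ on $[0,3]$. Given $(U,\Phi_0)$, the variable $S_{t_0}$ is uniform and independent of the later increments of $W^3$. Hence $|S_{t_0}|\leq1/L_n$ with probability $cL_n^{-k}$.

Conditionally on all these events, $\sup_{[t_0,t_0+1]}|S|$ tends to zero in probability. Thus, with probability tending to one, $\psi(S)=S$ on this interval and $\ell'$ is the polynomial $\ell^*$ of Lemma \ref{Lbridge}. The change of variables in that lemma reads $v=\beta e_p+(\beta S_{t_0+1}+\varrho_{L_n}w,0)$, and it preserves the last coordinate. In the variables $(w,\beta)$, uniformly in $\ell\in\cQ_n$, the coefficients of $\ell'+\ell$ differ by $o_{\dP}(1)$ from those of
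$$\big(\xi+\bar\chi\sqrt{2\mu h}\big)\beta-\frac12(\mu+A_{pp})\beta^2-\frac12|w|^2 .$$
As $1\leq A_{pp}\leq1+8\delta$, the polynomial $\ell'$ is good with conditional probability tending to one. For $\eta_n=0$ and large $n$, we have therefore shown that
\begin{equation}\label{step1}
\dP_0\big(\Omega_n\cap\{\ell'\text{ is good}\}\big)\geq cL_n^{-k}e^{-2u_n}.
\end{equation}

For fixed $n$, the coefficients of $\ell'$ are ordinary or stochastic integrals of bounded smooth functions of $U$ and of the processes \eqref{local}. They converge in probability as $\eta_n$ goes to zero. Goodness being an open condition, we may fix $\eta_n>0$ so small that \eqref{step1} holds with $c/2$ in place of $c$. This choice does not involve the other $\eta_j$.

\smallskip
\emph{Step 2: the interval $[3,T_n]$.} We condition on the past at time $3$, on the event $\Omega_n$. The scale function of $U$ is $u\mapsto\int_0^u\cosh^2$, and its value at $u_n-3$ is less than half its value at $u_n-2$. So, with probability at least $1/2$, the process $U$ reaches $y_n=u_{n-1}+2$ before $u_n-2$, and $F(U)$ vanishes until then. By (iii) and the strong Markov property,
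$$\frac12\,\dE_0\Big[\int_0^{T_n}F(U_t)\,\dd t\ \Big|\ U_0=y_n\Big]\leq\dE_0\Big[\int_0^{2T_n}F(U_t)\,\dd t\Big]\leq2\delta T_n .$$
Hence $\int_3^{T_n}F(U_t)\,\dd t\leq8\delta T_n$ with conditional probability at least $1/4$.

Write $\ell''(v)=v\cdot m''-\frac12v^{\intercal}A''v$. On the last event, \eqref{env} gives $\tr A''\leq8\delta$. Apply Chebyshev's inequality to the martingale defining $m''$, stopped when the trace of its bracket exceeds $8\delta T_n$. It shows that $\{|m''|>8/\sqrt{\lambda_n},\ \tr A''\leq8\delta\}$ has conditional probability at most $1/8$. Thus $|m''|\leq8/\sqrt{\lambda_n}$ and $\tr A''\leq8\delta$ with conditional probability at least $1/8$.

\smallskip
\emph{Step 3: the Gaussian part.} Under $\dP_0$, the process $W^4$ is independent of everything above, and
$$\dP_0\Big(\Big|\frac{W^4_{T_n}}{\sqrt{\lambda_nT_n}}-\xi e_p\Big|\leq\frac1{\sqrt{\lambda_n}}\Big)=\exp\Big(-\frac{\lambda_n\xi^2}2+o(\lambda_n)\Big).$$
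On the events of Steps 2 and 3, we have $\ell''+\ell'''\in\cQ_n$. We multiply the three probabilities and use $2u_n=(1+\delta)\gamma h\lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsharp}]
In view of Lemmas \ref{Lreg} and \ref{Lrare}, it only remains to choose $\mu$, $h$, $\xi$ and $\delta$.

(1) Here $\gamma<1/2$. For $t>1$, take
$$\mu=1-2\gamma,\qquad h=2\mu t^2,\qquad\xi=2\gamma t .$$
As $\delta$ goes to zero, $\beta_*$ tends to $2t(\gamma+\mu)/(1+\mu)=t$, while
$$\frac{\xi^2}2+(1+\delta)\gamma h\longrightarrow2\gamma(1-\gamma)t^2=\frac{\kappa t^2}2 .$$
Since $|\wh\theta_T|_\Gamma\geq\wh\beta_T$, we conclude by taking $t$ close to $1$ and then $\delta$ small.

(2) Take $\xi=0$ and $h=1+2/\mu$. As $\delta$ goes to zero, $\Lambda_*$ tends to $(\mu+2)/(\mu+1)>1$, and $(1+\delta)\gamma h$ tends to $\gamma(1+2/\mu)$. We take $\mu$ large and then $\delta$ small.
\end{proof}

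\section{MDP for the truncated estimator and for the models \eqref{SV}}

\begin{proof}[Proof of Theorem \ref{Ttrunc}]
We return to the normalization of Section 3 and write $\wt m,\wt A,\wt\ell$ for $m_T^{K_T},A_T^{K_T},\ell_T^{K_T}$. The normalized error is $\wt z=\wt A^{-1}\wt m$, and the lower bound follows from Lemma \ref{Llow}.

Fix $0<\delta<1/2$. We claim that $\{\tr\wt A>e^{\delta\lambda}\}$ is negligible. Indeed, $|f^{K_T}|^2\leq CT^{1/6}$. For large $T$ with $\lambda_T\geq T^{1/4}$, the event is therefore empty. For large $T$ with $\lambda_T<T^{1/4}$, Lemma \ref{Lconc} bounds its probability by $Ce^{-c\sqrt T}\leq Ce^{-c\lambda^2}$.

By this claim, \eqref{mbound} and \eqref{AK}, we have outside a negligible event $\wt A\geq(1-\delta)\Id$ and $|\wt m|,\|\wt A\|\leq B:=e^{2\delta\lambda}$. If moreover $|\wt z|\geq x$, the vector $w=x\wt z/|\wt z|$ satisfies the analogue of \eqref{slope}, so that $\wt\ell(w)\geq(1-\delta)x^2/2$. Lemma \ref{Lnet} with $R=x$ and inequality \eqref{super} now give
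$$\limsup_{T\to+\infty}\frac1\lambda\log\dP(|\wt z|\geq x)\leq(p-1)\delta-\frac{(1-\delta)^2x^2}{2}+\delta .$$
We let $\delta$ go to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CSV}]
The system \eqref{SV} has the form \eqref{model}, with $E=(0,+\infty)$, $b_0=0$ and
$$|f(x)^{\intercal}v|^2=\frac{\phi_1(x)^2-2\rho\,\phi_1(x)\phi_2(x)+\phi_2(x)^2}{4(1-\rho^2)} .$$
In particular, $|f(x)|^2\leq C(x+x^{-2r})$. Let $V(x)=x+x^{-\eta}$, where $\eta=1$ if $r>1/2$ and $0<\eta<(a-2)/2$ if $r=1/2$. The generator $\mathcal L$ of $X$ satisfies
$$\mathcal LV(x)=a+bx-\eta(a+bx)x^{-\eta-1}+2\eta(\eta+1)x^{2r-\eta-2}.$$
This is equivalent to $bx$ at infinity, and to a negative multiple of $x^{-\eta-1}$ at zero. Hence there are $C_1,c_1>0$ such that, for all parameters in a small compact neighbourhood $\cO$ of $\theta$,
$$\mathcal LV\leq C_1-c_1\big(V+|f|^2\big).$$
As $V$ has compact sublevel sets in $E$, the process remains in $E$. It\^o's formula and Fatou's lemma give the first condition of Lemma \ref{Harris}. They also give
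$$c_1\,\dE_\vartheta\Big[\int_0^T|f(X_t)|^2\,\dd t\Big]\leq V(x_0)+C_1T,$$
which is (H3) with $q=1$.

On a compact interval of $E$, the coefficients are smooth and elliptic, uniformly in $\vartheta\in\cO$. The process killed outside this interval has at time $2$ a transition density which is bounded below on interior compact sets, uniformly in $\vartheta$, see \cite{Ar}. This is the second condition of Lemma \ref{Harris}, so (H1) holds. By (H1), (H3) and monotone convergence, $\Gamma$ is finite. It is invertible because $\pi_\theta$ is not a Dirac mass. Since $p=4\leq5$, Theorem \ref{TMLE} applies.
\end{proof}

\section*{Appendix A: Changes of probability and proof of Lemma \ref{Ltilt}}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}

Let $(\cF_t)$ be the filtration of the observations. For $\vartheta\in\Theta$, we have on $\cF_T$
\begin{equation}\label{girs}
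\frac{\dd\dP_\vartheta}{\dd\dP_\theta}=\exp\Big((\vartheta-\theta)\cdot M_T-\frac12(\vartheta-\theta)^{\intercal}\langle M\rangle_T(\vartheta-\theta)\Big).
\end{equation}
Indeed, Girsanov's theorem gives this formula up to the exit time of $X$ from any compact subset of $E$, and these exit times tend to infinity under both laws. The driving Brownian motion under $\dP_\vartheta$ is $W_t^\vartheta=W_t-\int_0^tf(X_s)^{\intercal}(\vartheta-\theta)\,\dd s$.

For $s=0$, Lemma \ref{Ltilt} follows from \eqref{super}, so we assume that $s>0$. All the estimates below are uniform in $|u|,|v|\leq R$. For large $T$, the parameter $\vartheta=\theta+\eps v$ belongs to $\cO$. Define
$$\phi_t=\eps f^K(X_t)^{\intercal}(u-v)\ind_{\{t\leq T\}},\qquad Z_t=\exp\Big(\int_0^t\phi_{t'}\cdot\dd W_{t'}^\vartheta-\frac12\int_0^t|\phi_{t'}|^2\,\dd t'\Big).$$
Expanding the exponent gives $Z_T=\exp(\lambda\ell_T^K(u)-\lambda\ell_T^K(v))$. As $|\phi_t|\leq C\eps$, the process $Z$ is a $\dP_\vartheta$-martingale and, for $\beta\geq1$ and $t\leq t'$,
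\begin{equation}\label{Zmom}
\dE_\vartheta\big[(Z_{t'}/Z_t)^\beta\,\big|\,\cF_t\big]\leq\exp\big(C\beta^2\eps^2(t'-t)\big).
\end{equation}
Put $n=\lceil T\rceil$, $D=Te^{s\lambda}$ and $F_j=\min(1,J_j/D)^q$. If $N_T\geq e^{s\lambda}$, then $\sum_{j<n}\min(1,J_j/D)\geq1$, and H\"older's inequality gives $n^{q-1}\sum_{j<n}F_j\geq1$. By \eqref{girs}, the expectation in Lemma \ref{Ltilt} is therefore
\begin{equation}\label{sumF}
\dE_\vartheta\big[Z_T\ind_{\{N_T\geq e^{s\lambda}\}}\big]\leq n^{q-1}\sum_{j<n}\dE_\vartheta[Z_{j+1}F_j].
\end{equation}

Let $\Delta=C_*(\lambda+\log T)$, for a large constant $C_*$, and $t_j=\max(0,j-\Delta)$. We first show that the change of probability made before $t_j$ is forgotten at time $j$, in the sense that
\begin{equation}\label{forget}
\dE_\vartheta[Z_{t_j}F_j]\leq\dE_\vartheta[F_j]+D^{-q}.
\end{equation}
This is obvious if $t_j=0$. Otherwise, let $g(x)=\dE_{\vartheta,x}[F_0]\in[0,1]$ and $\Psi_j=\dE_\vartheta[F_j|\cF_{t_j}]-\pi_\vartheta(g)$. By (H1) and the Markov property, $|\Psi_j|\leq\min(1,C_0e^{-c_0\Delta}V(X_{t_j}))$. Assumption (H1) also bounds $\dE_\vartheta[V(X_t)]$ by $C_0(1+\nu(V))$, so that $\dE_\vartheta[\Psi_j^2]\leq Ce^{-c_0\Delta}$. The Cauchy--Schwarz inequality and \eqref{Zmom} yield
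$$\dE_\vartheta[Z_{t_j}F_j]-\dE_\vartheta[F_j]=\dE_\vartheta[(Z_{t_j}-1)\Psi_j]\leq Ce^{C\lambda-c_0\Delta/2}.$$
This is at most $D^{-q}$ if $C_*$ is large enough, which proves \eqref{forget}.

To remove the change of probability made after $t_j$, we apply H\"older's inequality under $Z_{t_j}\cdot\dP_\vartheta$, with exponents $1/\eps$ and $1/(1-\eps)$. With \eqref{Zmom} and \eqref{forget}, we get
\begin{align*}
\dE_\vartheta[Z_{j+1}F_j]&\leq e^{C\eps(\Delta+1)}\big(\dE_\vartheta[F_j]+D^{-q}\big)^{1-\eps}\\
&\leq e^{C\eps(\Delta+1)}D^{q\eps}\,D^{-q}\big(\dE_\vartheta[J_j^q]+1\big).
\end{align*}
Now $\eps(\lambda+\log T)/\lambda=\eps+(\log T)/\sqrt{\lambda T}$ tends to zero, so that $e^{C\eps(\Delta+1)}D^{q\eps}=e^{o(\lambda)}$. By (H3), the right-hand side of \eqref{sumF} is at most $e^{o(\lambda)}(n/D)^q=e^{-qs\lambda+o(\lambda)}$. \qed

\section*{Appendix B: Proof of the lower bound}
\setcounter{section}{2}
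\setcounter{equation}{0}

We prove Lemma \ref{Llow} by cutting $[0,T]$ into about $\lambda$ blocks, a classical device for moderate deviation lower bounds, see de Acosta \cite{dA}. We may assume that $\delta<1$. Let
$$R_t=\sup\big\{\|A_{t'}^{K'}-\Id\|:\ t'\geq t,\ t\leq K'\leq+\infty\big\}.$$
By (H1), the stationary process is ergodic. Since $A_{t'}^{K'}$ is nondecreasing in $K'$, the ergodic theorem shows that $R_t\to0$ almost surely when $X_0$ has law $\pi_\theta$. The event $\{R_t\to0\}$ is invariant under time shifts, and the law of $X_t$ converges to $\pi_\theta$ in total variation. Hence $R_t\to0$ almost surely under $\dP$ as well.

Fix a small $\eta>0$. There are a time $t_0$ and a set $G\subset E$, with $\pi_\theta(G)\geq1-\eta$, such that $V$ is bounded on $G$ and such that $\{R_{t_0}>\delta\}$ has probability at most $\eta$ under $\dP$ and under every $\dP_{\theta,x}$ with $x\in G$. Put $n=\lfloor\lambda\rfloor$ and $\Delta=T/n$, so that $\Delta\to+\infty$ and $\eps^2\Delta\leq2$. By (H1), for large $T$, the event
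$$\Omega=\big\{\|A_\Delta^K-\Id\|\leq\delta,\ X_\Delta\in G\big\}$$
has probability at least $1-3\eta$ under each of these laws.

Let $Z_t=\exp(\eps u\cdot M_t^K-\frac12\eps^2u^{\intercal}\langle M^K\rangle_tu)$, and let $\tau$ be the first time at which $\|\langle M^K\rangle_t\|=2\Delta$. The variable $Z_{\Delta\wedge\tau}$ has mean $1$ and second moment at most $e^{4|u|^2}$, and it coincides with $Z_\Delta$ on $\Omega$. Under each of the above laws, the expectation of $Z_\Delta\ind_\Omega$ is thus at least $1-e^{2|u|^2}\sqrt{3\eta}$. The Markov property at the multiples of $\Delta$ gives
$$\dE\big[Z_T\ind_{\{\|A_T^K-\Id\|\leq\delta\}}\big]\geq\big(1-e^{2|u|^2}\sqrt{3\eta}\big)^n .$$
As $\eta$ is arbitrary and $Z_T=\exp(\lambda\ell_T^K(u))$, we have proved that
\begin{equation}\label{mass}
\dE\big[e^{\lambda\ell_T^K(u)}\ind_{\{\|A_T^K-\Id\|\leq\delta\}}\big]\geq e^{-o(\lambda)} .
\end{equation}

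Suppose that $\|A_T^K\|\leq2$ and that some coordinate of $m_T^K-A_T^Ku$ exceeds $\delta$ in absolute value. Then $\ell_T^K(u+w)\geq\ell_T^K(u)+\delta^2/4$ for one of the $2p$ vectors $w=\pm\delta e_i/2$. By \eqref{super}, this event contributes at most $2p\,e^{-\lambda\delta^2/4}$ to \eqref{mass}, and it can be removed. On what remains, $|m_T^K-u|\leq C\delta$ and $\ell_T^K(u)\leq|u|^2/2+C\delta$, where $C$ depends only on $p$ and $u$. Therefore
$$\liminf_{T\to+\infty}\frac1\lambda\log\dP\big(\|A_T^K-\Id\|\leq\delta,\ |m_T^K-u|\leq C\delta\big)\geq-\frac{|u|^2}2-C\delta .$$
These events shrink as $\delta$ decreases to zero, and the lemma follows. \qed

\section*{Appendix C: Proof of the exponential convergence for bounded functionals}
\setcounter{section}{3}
\setcounter{equation}{0}

Inequalities like Lemma \ref{Lconc} are well known for geometrically ergodic processes. We include a short proof, as Theorem \ref{Ttrunc} uses the dependence on $\delta$.

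Let $G_t=\int_0^t(g(X_{t'})-\pi_\theta(g))\,\dd t'$ and $C_1=C_0/c_0$. We have $|G_t|\leq2t$ and, by (H1), $|\dE_{\theta,x}[G_t]|\leq C_1V(x)$. Take $\Delta\geq2$ with $2eC_0e^{-c_0\Delta}\leq1$, and put $s=\Delta^{-2}$ and $V_s=1+2C_1sV$. Then $|sG_\Delta|\leq1$ and $(sG_\Delta)^2\leq4s$. As $e^y\leq1+y+y^2$ for $|y|\leq1$,
\begin{align*}
\dE_{\theta,x}\big[e^{sG_\Delta}V_s(X_\Delta)\big]
&\leq1+sC_1V(x)+4s+2eC_1s\big(C_0+C_0e^{-c_0\Delta}V(x)\big)\\
&\leq e^{C_2s}V_s(x),
\end{align*}
where $C_2=4+2eC_0C_1$. We iterate this inequality, and we bound the contribution of the last incomplete block by a factor $e$. This gives $\dE[e^{sG_T}]\leq e\,\nu(V_s)\exp(C_2sT/\Delta)$.

Finally, choose $\Delta=\Delta_0/\delta$, where $\Delta_0\geq2C_2$ is a large constant. Markov's inequality yields
$$\dP(G_T>\delta T)\leq C\exp\Big(-\frac{s\delta T}2\Big)=C\exp\Big(-\frac{\delta^3T}{2\Delta_0^2}\Big).$$
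The same bound applies to $-g$. \qed

\begin{thebibliography}{99}

\bibitem{Ar} \textsc{Aronson, D. G.} Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa 22} (1968), 607--694.

\bibitem{Ba} \textsc{Bahadur, R. R.} Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist. 38} (1967), 303--324.

\bibitem{BP} \textsc{Barczy, M., and Pap, G.} Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations. \emph{Statistics 50} (2016), 389--417.

\bibitem{CQRZ} \textsc{Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N.} Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628 (2026).

\bibitem{dA} \textsc{de Acosta, A.} Moderate deviations for empirical measures of Markov chains: lower bounds. \emph{Ann. Probab. 25} (1997), 259--284.

\bibitem{PKL} \textsc{de la Pe\~na, V. H., Klass, M. J., and Lai, T. L.} Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab. 32} (2004), 1902--1933.

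\bibitem{De} \textsc{Dembo, A.} Moderate deviations for martingales with bounded jumps. \emph{Electron. Comm. Probab. 1} (1996), 11--17.

\bibitem{DeZ} \textsc{Dembo, A., and Zeitouni, O.} \emph{Large Deviations Techniques and Applications}, second ed. Springer, 1998.

\bibitem{dRdC1} \textsc{du Roy de Chaumaray, M.} Large deviations for the squared radial Ornstein-Uhlenbeck process. arXiv:1407.4949 (2014).

\bibitem{dRdC} \textsc{du Roy de Chaumaray, M.} Moderate deviations for parameters estimation in a geometrically ergodic Heston process. arXiv:1607.05842 (2016).

\bibitem{Er1} \textsc{Ermakov, M.} The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. \emph{Electron. J. Stat. 6} (2012), 2150--2184.

\bibitem{Er2} \textsc{Ermakov, M.} Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736 (2026).

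\bibitem{GJ} \textsc{Gao, F., and Jiang, H.} Moderate deviations for squared radial Ornstein-Uhlenbeck process. \emph{Statist. Probab. Lett. 79} (2009), 1378--1386.

\bibitem{GL} \textsc{Guillin, A., and Liptser, R.} Examples of moderate deviation principle for diffusion processes. arXiv:math/0503070 (2005).

\bibitem{HM} \textsc{Hairer, M., and Mattingly, J. C.} Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117. arXiv:0810.2777.

\bibitem{Heston} \textsc{Heston, S. L.} A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud. 6} (1993), 327--343.

\bibitem{KD} \textsc{Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J.} Near-optimal inference in adaptive linear regression. arXiv:2107.02266 (2021).

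\bibitem{LW} \textsc{Lai, T. L., and Wei, C. Z.} Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist. 10} (1982), 154--166.

\bibitem{Ne} \textsc{Nelson, D. B.} ARCH models as diffusion approximations. \emph{J. Econometrics 45} (1990), 7--38.

\bibitem{Pu} \textsc{Puhalskii, A.} The method of stochastic exponentials for large deviations. \emph{Stochastic Process. Appl. 54} (1994), 45--70.

\bibitem{Shao} \textsc{Shao, Q.-M.} Self-normalized large deviations. \emph{Ann. Probab. 25} (1997), 285--328.

\bibitem{Sh} \textsc{Shen, X.} On Bahadur efficiency and maximum likelihood estimation in general parameter spaces. \emph{Statist. Sinica 11} (2001), 479--498.

\bibitem{Z} \textsc{Zani, M.} Large deviations for squared radial Ornstein-Uhlenbeck processes. \emph{Stochastic Process. Appl. 102} (2002), 25--42.

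\end{thebibliography}

\end{document}
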